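\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\xinit}{x_{\mathrm{init}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{When Does Sharpness-Aware Minimization Minimize Sharpness?\\
\large Finite Learning Rates and Eigenvalue Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wen, Ma and Li proved that full-batch Sharpness-Aware Minimization (SAM) drifts along a manifold of minimizers so as to lower the top Hessian eigenvalue $\lambda_1$. Their theorem needs a vanishing learning rate, a non-degeneracy hypothesis on the trajectory, and a simple top eigenvalue. We address these three restrictions. For every stable learning rate $\eta$ and perturbation radius $\rho\ll\eta$, we show under a weaker hypothesis that SAM follows the gradient flow of $\lambda_1/(2-\eta\lambda_1)$ with error $O(\rho)$. In a range that includes all small fixed learning rates, we prove that hypothesis outside an exponentially small set of initializations. We then determine what happens when the top eigenvalues collide. With added noise of size only $\exp(-o(1/\eta\rho^2))$, SAM follows the subgradient flow of $\lambda_1$, with no eigengap and no hypothesis on its trajectory. This noise threshold is sharp: with less noise, or none, SAM can pass the flattest minimizer and go on to increase $\lambda_1$.
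\end{abstract}

\section{Introduction}

Sharpness-Aware Minimization \citep{foret} evaluates the gradient of a loss $L$ after a normalized ascent step. We write it as
\begin{equation}\label{eq:sam}
x(t+1)=x(t)-\eta\nabla L\bigl(x(t)+\rho\,n(x(t))\bigr)+\sigma\xi_t,
\qquad n(x)=\frac{\nabla L(x)}{\norm{\nabla L(x)}},
\end{equation}
where the $\xi_t$ are independent and uniform on the unit ball. The usual algorithm is the case $\sigma=0$, which we call \emph{exact SAM}.

The main theorem of \citet[Theorem 4.5]{wen} describes exact SAM near a manifold $\Gamma$ of minimizers. The gradient aligns with the top eigenvector of the Hessian. Over $\Theta(1/\eta\rho^2)$ steps, the iterates then follow the Riemannian gradient flow of $\lambda_1/2$ with error $O(\eta\ln(1/\rho))$.

Besides $\rho\ll\eta$, that theorem has three restrictions. First, $\eta\ln(1/\rho)$ must be small, which excludes $\rho\to0$ at a fixed learning rate. Second, the trajectory is assumed to acquire a large enough component along the top eigenvector. Third, $\lambda_1$ must be simple. The last restriction matters because lowering the largest eigenvalue tends to merge it with the next one \citep{overton}, and the theorem stops at the first such collision. Our contributions are the following (see Table~\ref{tb:main}).

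\begin{enumerate}
\item We extend the theorem to all learning rates $\rho\ll\eta<2/\lambda_1$, under a weaker non-degeneracy condition. We identify the flow at finite $\eta$ and prove an $O(\rho)$ error bound (Theorem~\ref{thm:main}). Against the original flow, the error improves to $O(\eta)$ (Corollary~\ref{cor:wen}).
\item We prove the non-degeneracy condition for exact SAM outside a set of initializations of measure $e^{-c/\eta\rho}$, when $\eta\ln(1/\rho)$ is large or $\lambda_2<\lambda_1/\sqrt2$. Noise of size $e^{-c/\eta\rho}$ gives the condition without either requirement (Theorem~\ref{thm:seed}).
\item We remove both the eigengap and the non-degeneracy condition whenever $\eta\rho^2\ln(1/\sigma)\to0$ (Theorem~\ref{thm:nogap}). A cubic loss in three variables shows that this condition on $\sigma$ cannot be weakened (Theorem~\ref{thm:counter}). In particular, the eigengap cannot be dropped for exact SAM.
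\end{enumerate}

\begin{table}[t]
\centering\small\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|ccccc}
\hline
Result & Noise needed & Learning rate & Eigengap & Non-degeneracy & Error\\
\hline
\citet{wen} & none & $\eta\ll1/\ln(1/\rho)$ & yes & assumed & $O(\eta\ln\frac1\rho)$\\
Theorem~\ref{thm:main} & none & $\eta<2/\lambda_1$ & yes & weaker form & $O(\rho)$\\
Theorem~\ref{thm:seed}(i) & none & see statement & yes & proved & $O(\rho)$\\
Theorem~\ref{thm:seed}(ii) & $e^{-c/\eta\rho}$ & $\eta<2/\lambda_1$ & yes & proved & $O(\rho)$\\
Theorem~\ref{thm:nogap} & $e^{-o(1/\eta\rho^2)}$ & $\eta<2/\lambda_1$ & no & not needed & $o(1)$\\
\hline
\end{tabular}
\caption{\textbf{Tracking theorems for full-batch SAM.} All rows need $\rho\ll\eta$. Our errors refer to the flow \eqref{eq:flow}, which becomes the flow of \citet{wen} at $\eta=0$.}\label{tb:main}
\end{table}

\section{Related Works}

\paragraph{Dynamics of SAM.}
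The closest work is \citet{wen}, whose setting and two-phase description we adopt. \citet{bartlett} prove that on a convex quadratic, SAM converges from most initializations to a two-cycle along the top eigenvector. They also compute the drift of one step from that cycle for a general loss. Later papers study the role of normalization \citep{dai}, the edge of stability of SAM \citep{long}, a third-order stochastic differential equation model \citep{luo}, and perturbed methods that lower the trace of the Hessian \citep{ahn}. We know of no tracking theorem for \eqref{eq:sam} on a general loss that covers a fixed learning rate or a collision of eigenvalues.

\paragraph{Sharpness Reduction by Gradient Descent.}
\citet{arora} obtain a limiting flow for normalized gradient descent, using an eigengap, polynomially small noise, and a hypothesis on the trajectory. \citet{macdonald} give a normal form for large-step gradient descent near flat minima at which $\lambda_1$ is simple. The central flows of \citet{cohen} model several simultaneously unstable eigenvalues by heuristic time averaging. See \citet{berthier} for a perturbative derivation of the central flow.

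\paragraph{Sources of the Techniques.}
Our energy is, up to sign and scale, the potential of \citet{bartlett}. We keep a remainder in its increment that does not vanish as $\eta\to0$, and this makes our bounds uniform in $\eta$. For quadratics, the same authors bound the density of the iterates near the sphere on which SAM annihilates the top component. Appendix~\ref{app:seed} treats a nonlinear version of that problem. The invariant sets in Lemma~\ref{lem:persist}(a) come from \citet{arora} and \citet{wen}. Comparing two trajectories to show that few points stay near a saddle is the method of \citet{jin}. Our counterexample is an instance of delayed loss of stability \citep{neishtadt}.

\section{Notations and Assumptions}

We use the manifold assumption of \citet{wen} throughout.

\begin{assumption}\label{ass:manifold}
The loss $L:\R^D\to\R$ is $\mathcal C^4$. The set $\Gamma\subset\R^D$ is a $\mathcal C^2$ submanifold of codimension $M\ge1$. It consists of local minimizers of $L$, and $\nabla^2L$ has rank $M$ on it.
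\end{assumption}

For $p\in\Gamma$, let $H(p)=\nabla^2L(p)$. Its nonzero eigenvalues are $\lambda_1(p)\ge\dots\ge\lambda_M(p)$, we set $\lambda_{M+1}=0$, and $v_1(p)$ is a unit top eigenvector. Let $P_p$ be the orthogonal projection onto $T_p\Gamma=\ker H(p)$. The vector $\nabla^3L(p)[v,v]$ is the gradient of $x\mapsto v^\top\nabla^2L(x)v$ at $p$. Where $\nabla L(x)=0$, we let $n(x)$ be a measurably chosen unit top eigenvector of $\nabla^2L(x)$. We always assume $0\le\sigma\le\eta\rho^3$.

\paragraph{The Limiting Flow.}
Let $\bar x(t)$ be gradient descent on $L$ with learning rate $\eta$ from $\xinit=x(0)$, and let $\Phi_\eta(\xinit)$ be its limit. Let $\Phi_0$ be the limit map of gradient flow. Where $\eta\lambda_1<2$, define
\[
S_\eta(p)=\frac{\lambda_1(p)}{2-\eta\lambda_1(p)},\qquad
G(p,v)=\frac{2\,P_p\nabla^3L(p)[v,v]}{(2-\eta\lambda_1(p))^2}.
\]
The Riemannian subdifferential $\partial S_\eta(p)$ is the convex hull of the vectors $G(p,v)$, over unit top eigenvectors $v$ of $H(p)$. The \emph{limiting flow} is the Lipschitz curve $X=X_\eta$ in $\Gamma$ with
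\begin{equation}\label{eq:flow}
\dot X(\tau)\in-\partial S_\eta(X(\tau))\quad\text{for almost every }\tau,\qquad X(0)=\Phi_\eta(\xinit).
\end{equation}
It is a time change of the subgradient flow of $\lambda_1$. The right side is upper semicontinuous with compact convex values, so a solution exists until it leaves every compact subset of $\Gamma$ \citep[Chapter 2]{aubin}. It is unique, and $\lambda_1$ is nonincreasing along it (Appendix~\ref{app:setup}). While $\lambda_1$ is simple, $X_0$ is the flow of \citet{wen}.

Fix a compact set $K\subset\Gamma$, a constant $A\ge2$ and a horizon $T>0$.

\begin{definition}\label{def:adm}
The pair $(\xinit,\eta)$ is \emph{admissible} if $p_\star=\Phi_\eta(\xinit)$ exists and
\[
\norm{\bar x(t)-p_\star}\le Ae^{-\eta t/A}\ \text{ for all }t,\qquad
\eta\lambda_1(p_\star)\le2-1/A,\qquad X([0,T])\subset K.
\]
\end{definition}

Admissibility does not involve SAM. Its purpose is to treat fixed and vanishing learning rates together.

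\begin{lemma}\label{lem:adm}
Let $\eta_0\ge0$. Suppose that $\Phi_{\eta_0}(x)\in\Gamma$, that $\eta_0\lambda_1<2$ at this point, and that the flow $X_{\eta_0}$ from it exists on $[0,T]$. Let $K$ be a compact neighborhood of that curve in $\Gamma$. There is $A$ such that, for all $\xinit$ near $x$:
\begin{itemize}
\item[(i)] if $\eta_0>0$, then $(\xinit,\eta_0)$ is admissible;
\item[(ii)] if $\eta_0=0$, then $(\xinit,\eta)$ is admissible for all small $\eta>0$, and $\norm{X_\eta-X_0}=O(\eta)$ on $[0,T]$.
\end{itemize}
\end{lemma}

\paragraph{Usage of $O(\cdot)$ Notation.}
The positive constants $c,C$ and those in $O(\cdot)$ may change from line to line. Unless stated otherwise, they depend only on $L,\Gamma,K,A,T$. They never depend on $\xinit,\eta,\rho,\sigma$. Admissible learning rates are bounded, so the condition $\rho\le c\eta$ also makes $\rho$ small. Intervals of steps are sets of integers, and $1/\eta\rho$ means $1/(\eta\rho)$.

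\section{Implicit Bias with a Simple Top Eigenvalue}

In this section we keep the eigengap, which is needed only on $K$.

\begin{assumption}\label{ass:gap}
$\lambda_1>\lambda_2$ on $K$.
\end{assumption}

\subsection{SAM Decreases Sharpness at Every Stable Learning Rate}

The following theorem holds for every realization of the noise, and in particular for exact SAM.

\begin{theorem}[Main]\label{thm:main}
Under Assumptions~\ref{ass:manifold} and~\ref{ass:gap}, there are constants $c,C,C_0$ with the following property. Let $(\xinit,\eta)$ be admissible, $0<\rho\le c\eta$, and $t_1=\lceil C\ln(1/\rho)/\eta\rceil$.
\begin{itemize}
\item \emph{Phase I.} Up to step $t_1$, SAM stays within $O(\rho\ln(1/\rho))$ of gradient descent. The point $x(t_1)$ is within $O(\eta\rho)$ of $\Gamma$ and within $O(\rho)$ of $\Phi_\eta(\xinit)$.
\item \emph{Phase II.} Let $\hat v_t$ be a unit top eigenvector of $\nabla^2L(x(t))$, and suppose that
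\begin{equation}\label{eq:seed}
|\ip{n(x(t))}{\hat v_t}|\ge C_0\rho\quad\text{for at least one }t\in[t_1,\,1/\eta\rho].
\end{equation}
Then
\[
\norm{x(t)-X(\eta\rho^2t)}=O(\rho)\quad\text{for all }t\in[t_1,\,T/\eta\rho^2].
\]
Moreover, for $t\in[2/\eta\rho,\,T/\eta\rho^2]$,
\[
n(x(t))=\pm\hat v_t+O(\rho),\qquad
\dist(x(t),\Gamma)=\eta\rho\,S_\eta(X(\eta\rho^2t))+O(\rho^2).
\]
\end{itemize}
\end{theorem}

We call \eqref{eq:seed} the \emph{seed condition}. For comparison, the non-degeneracy assumption of \citet{wen} requires $|\ip{x(t)-\Phi_0(x(t))}{v_1}|=\Omega(\rho^2)$ at a step shortly after their Phase I. This corresponds to a component $\Omega(\rho/\eta)$ in \eqref{eq:seed}.

\begin{corollary}\label{cor:wen}
The hypotheses of \citet[Theorem 4.5]{wen} imply \eqref{eq:seed}. Their error bound $O(\eta\ln(1/\rho))$ therefore improves to $\norm{x(t)-X_0(\eta\rho^2t)}=O(\eta)$, uniformly for $t\in[t_1,T/\eta\rho^2]$.
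\end{corollary}

Both results are proved in Appendix~\ref{app:main}.

\subsection{The Seed Condition Can Be Proved}

Some exceptional initializations are unavoidable: for a symmetric loss, the top component can be zero at every step. We show that they are very rare.

\begin{theorem}\label{thm:seed}
Under Assumptions~\ref{ass:manifold} and~\ref{ass:gap}, there are constants $c,C_*$ such that the following hold for $0<\rho\le c\eta$.
\begin{itemize}
\item[(i)] Let $\Omega$ be a set of initializations that are admissible with $\eta$ and satisfy
\begin{equation}\label{eq:inv}
\norm{(I-\eta\nabla^2L(\bar x(t)))^{-1}}\le A\quad\text{for all }t.
\end{equation}
Suppose that
\[
\text{(a) }\ \eta\ln(1/\rho)\ge C_*\qquad\text{or}\qquad
\text{(b) }\ \lambda_1^2-2\lambda_2^2\ge1/A\ \text{ on }\Phi_\eta(\Omega).
\]
Then exact SAM satisfies \eqref{eq:seed} for all $\xinit\in\Omega$ outside a set of Lebesgue measure at most $e^{-c/\eta\rho}$. The same holds for each fixed realization of the noise when $\sigma>0$.
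\item[(ii)] If $\sigma\ge e^{-c/\eta\rho}$, then for every admissible pair, \eqref{eq:seed} holds with probability at least $1-e^{-c/\eta\rho}$.
\end{itemize}
\end{theorem}

Condition \eqref{eq:inv} concerns gradient descent alone. It is automatic when $\eta\norm{\nabla^2L}\le1-1/A$ along $\bar x$. For a fixed learning rate, (a) holds for all small $\rho$. So for each small fixed $\eta$, randomly initialized exact SAM obeys Theorem~\ref{thm:main} with no assumption on its own trajectory. The proof is in Appendix~\ref{app:seed}.

\section{Implicit Bias Through Eigenvalue Collisions}

\subsection{Exponentially Small Noise Replaces the Eigengap}

\begin{theorem}\label{thm:nogap}
Under Assumption~\ref{ass:manifold} alone, for every $\delta>0$ there is $c_\delta>0$ with the following property. If $(\xinit,\eta)$ is admissible,
\[
0<\rho\le c_\delta\eta\qquad\text{and}\qquad e^{-c_\delta/\eta\rho^2}\le\sigma\le\eta\rho^3,
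\]
then with probability at least $1-e^{-c_\delta/\eta\rho^2}$,
\[
\norm{x(t)-X(\eta\rho^2t)}\le\delta\quad\text{for all }t\in[t_1,\,T/\eta\rho^2].
\]
Here $t_1=O(\ln(1/\rho)/\eta)$, and Phase I is as in Theorem~\ref{thm:main}.
\end{theorem}

The multiplicity of $\lambda_1$ may change arbitrarily along the flow. In particular, the theorem follows SAM all the way to a minimizer of $\lambda_1$ at which several eigenvalues coincide.

\subsection{The Noise Threshold Is Sharp}

Consider
\begin{equation}\label{eq:example}
L(s,a,b)=\tfrac12(2-s)a^2+\tfrac12(2+s)b^2,\qquad \Gamma=(-2,2)\times\{(0,0)\}.
\end{equation}
Here $\lambda_1=2+|s|$. From $s<0$, the limiting flow reaches the flattest minimizer $s=0$ in finite time and stays there.

\begin{theorem}\label{thm:counter}
For the loss \eqref{eq:example} there is a ball $\Omega$ around $(-1,0,0)$ with the following property. For every $\gamma>0$ there are $\delta,c>0$ such that, if
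\[
\eta\le1/4,\qquad 0<\rho\le c\eta,\qquad 0\le\sigma\le e^{-\gamma/\eta\rho^2},
\]
then SAM reaches $s\ge\delta$ within $3/\eta\rho^2$ steps. This holds for each realization of the noise and all $\xinit\in\Omega$ outside a set of measure at most $e^{-c/\eta\rho}$.
\end{theorem}

Thus, as $\rho/\eta\to0$, the condition $\eta\rho^2\ln(1/\sigma)\to0$ is sufficient for every loss and necessary for \eqref{eq:example}. Both theorems are proved in Appendix~\ref{app:nogap}.

\subsection{Analysis Overview}

After Phase I, write $x=p+\eta\rho z$ with $p\in\Gamma$ and $z$ normal to $\Gamma$. Up to an error $O(\rho)$ per step, $z$ follows SAM on the quadratic with Hessian $H=H(p)$. That system has a two-cycle along each eigenvector. On a top cycle, the gradient is evaluated at $p\pm2\rho v_1/(2-\eta\lambda_1)$, and the cubic term of $L$ moves $p$ by $-\eta\rho^2G(p,v_1)$ per step on average. Since $S_\eta$ is weakly convex, approximate subgradients are enough for tracking. So we only need $z$ to be close to a top cycle in the sense of the energy
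\[
E=\norm{Hz}-\tfrac12z^\top(2I-\eta H)z.
\]

This energy is almost monotone. It either gets close to its maximum, or the iterates \emph{stall} near a cycle of a lower eigenvalue. During a stall, two trajectories that differ in a top direction separate exponentially. A stall of $m$ steps therefore starts in a set of width $e^{-cm}$. The Hessian is nearly constant for $o(1/\eta\rho^2)$ steps, which explains the threshold in Theorem~\ref{thm:nogap}. For exact SAM we pull such a thin set back through Phase I.

In the counterexample, the second mode decays for $\Omega(1/\eta\rho^2)$ steps before the collision. It needs a comparable time to grow back, and meanwhile SAM keeps lowering the wrong eigenvalue.

\section{Conclusion}

Full-batch SAM lowers the top eigenvalue throughout the stable range of learning rates. Exponentially small noise lets it continue through eigenvalue collisions, and noise of that order is necessary in general.

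Several questions remain open. For exact SAM we have not proved the seed condition when $\eta\ln(1/\rho)$ is small and $\lambda_2\ge\lambda_1/\sqrt2$; there we still assume \eqref{eq:seed} or add noise. Theorem~\ref{thm:nogap} gives no explicit rate. Like \citet{wen}, we require $\rho\ll\eta$. We do not treat mini-batches.

\appendix

\section{Proof Setups}\label{app:setup}

Locally, $\Gamma$ is the regular zero set of $M$ linear combinations of the components of $\nabla L$. Hence $\Gamma$ is $\mathcal C^3$, and the nearest-point projection $\pi$ is $\mathcal C^2$ near $\Gamma$, with $\partial\pi(p)=P_p$. Near a compact subset of $\Gamma$, the quantities $\norm{\nabla L(x)}$ and $\norm{x-\pi(x)}$ are comparable.

Let $K'$ be a compact neighborhood of $K$ in $\Gamma$. When Assumption~\ref{ass:gap} is in force, choose it so that $\lambda_1>\lambda_2$ on $K'$. Put
\[
h=\eta\rho^2,\qquad \mu=\min_{K'}\lambda_M,\qquad
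K_\eta=\{p\in K':\eta\lambda_1(p)\le2-1/(2A)\}.
\]
In all appendices $\rho/\eta$ is sufficiently small.

\subsection{Properties of the Limiting Flow}

Let $p,q\in K_\eta$ and let $v$ be a unit vector. We have $\lambda_1(q)\ge v^\top H(q)v$ and $(I-P_p)(q-p)=O(\norm{q-p}^2)$. The function $\lambda/(2-\eta\lambda)$ is convex and increasing. Expanding $v^\top H(q)v$ at $p$ therefore gives
\begin{equation}\label{eq:subgrad}
S_\eta(q)\ge S_\eta(p)+\ip{G(p,v)}{q-p}-C\norm{q-p}^2-C\bigl(\lambda_1(p)-v^\top H(p)v\bigr).
\end{equation}
Add the same inequality with $p$ and $q$ exchanged, averaged over top eigenvectors at $q$. For every $G'\in\partial S_\eta(q)$ we get
\begin{equation}\label{eq:mono}
\ip{G(p,v)-G'}{p-q}\ge-C\norm{p-q}^2-C\bigl(\lambda_1(p)-v^\top H(p)v\bigr).
\end{equation}
By \eqref{eq:mono} and Gr\"onwall's inequality, the flow is unique and Lipschitz in its initial point. Applying \eqref{eq:subgrad} with $p=X(\tau)$ and $q=X(\tau\pm\eps)$, $\eps\to0$, gives $\frac{d}{d\tau}S_\eta(X)=-\norm{\dot X}^2$ almost everywhere. So $\lambda_1(X)$ is nonincreasing. For an admissible pair, $K_\eta$ thus contains all points of $\Gamma$ within a fixed distance of $X([0,T])$.

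\begin{proof}[Proof of Lemma~\ref{lem:adm}]
Let $y$ be near a compact subset of $\Gamma$ on which $\eta\lambda_1\le2-c$. Put $g=\nabla L(y)$ and $H=H(\pi(y))$. The component of $g$ in $\ker H$ is $O(\norm g^2)$, and
\[
\nabla L(y-\eta g)=(I-\eta H)g+O(\eta\norm g^2),\qquad
\norm{(I-\eta H)g}^2=\norm g^2-\eta g^\top H(2I-\eta H)g.
\]
So the gradient norm contracts by a factor $1-c\eta$. Gradient descent started close to $\Phi_{\eta_0}(x)$ thus converges at rate $e^{-c\eta t}$ and travels a distance $O(\norm g)$. Trajectories from points near $x$ enter any given neighborhood of $\Phi_{\eta_0}(x)$ within $O(1/\eta)$ steps. This follows from continuity in case (i), and from convergence of Euler's method in case (ii). Together with continuous dependence of the flow, this proves (i).

The map $\Phi_0$ is $\mathcal C^2$ on the open attraction set of $\Gamma$ \citep{arora}. It is constant along gradient flow, so $\partial\Phi_0\nabla L=0$. One gradient step therefore changes $\Phi_0$ by $O(\eta^2\norm{\nabla L}^2)$, and summing gives $\Phi_\eta=\Phi_0+O(\eta)$. Finally $\partial S_\eta=(1+O(\eta))\partial S_0$, so \eqref{eq:mono} and Gr\"onwall's inequality give (ii).
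\end{proof}

\subsection{Local Coordinates}

When $x(t)$ is near $K'$, define
\[
p_t=\pi(x(t)),\quad H_t=H(p_t),\quad z_t=\frac{x(t)-p_t}{\eta\rho},\quad
w_t=H_tz_t=r_tu_t,\quad \psi_t=\eta z_t+u_t,
\]
where $r_t\ge0$ and $\norm{u_t}=1$. If $z_t=0$, let $u_t=n(x(t))$. The vectors $z_t,w_t,u_t$ lie in the range of $H_t$, and inverses are taken on that range. Eigenvalues without an argument are evaluated at $p_t$. Define
\[
g_r(\lambda)=\lambda^2-(1-\eta\lambda)r,\qquad
\beta(\lambda)=\frac{\lambda^2}{2-\eta\lambda},\qquad \beta_j=\beta(\lambda_j).
\]
For $r\ge0$ and $2/\eta>\lambda\ge\lambda'\ge0$,
\begin{equation}\label{eq:g}
\begin{gathered}
g_r(\lambda)-r=(2-\eta\lambda)(\beta(\lambda)-r),\\
g_r(\lambda)-g_r(\lambda')\ge\lambda^2-\lambda'^2,\qquad
\beta(\lambda)-\beta(\lambda')\ge\tfrac12(\lambda^2-\lambda'^2).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:step}
There is a constant $R_0$ such that, if $p_t\in K_\eta$ and $\ell:=\rho+\norm{x(t)-p_t}\le\rho^{2/3}$, then
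\[
p_{t+1}-p_t=O(\eta\ell^2),\qquad z_{t+1}=(I-\eta H_t)z_t-H_tu_t+O(\ell^2/\rho),
\]
and $\norm{z_{t+1}}\le\max\{R_0,\norm{z_t}-\mu/4\}$.
\end{lemma}

\begin{proof}
Taylor expansion at $p_t$ gives $n(x(t))=u_t+O(\norm{x(t)-p_t})$, and then
\begin{equation}\label{eq:xstep}
x(t+1)-x(t)=-\eta\rho H_t\psi_t+O(\eta\ell^2).
\end{equation}
On this segment $\partial\pi=P_{p_t}+O(\ell)$, and $P_{p_t}H_t=0$. Both expansions follow.

Drop the index $t$ and let $\tilde z=(I-\eta H)z-Hu$. Then
\[
\norm{\tilde z}^2=\norm z^2-\eta z^\top H(2I-\eta H)z-2r+2\eta r\,u^\top Hu+\norm{Hu}^2.
\]
The second term is at most $-c\eta r^2$, so it absorbs the fourth up to a constant. Thus $\norm{\tilde z}^2\le\norm z^2-2\mu\norm z+C$. If $\norm z$ exceeds a constant, this gives $\norm{\tilde z}\le\norm z-\mu/2$. Otherwise $\tilde z$ is bounded. The error $O(\ell^2/\rho)=O(\rho^{1/3})$ is less than $\mu/4$.
\end{proof}

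Fix a constant $R\ge R_0$. A step, or its iterate, is \emph{local} if $p_t\in K_\eta$ and $\norm{z_t}\le R$. After a local step, the steps remain local until $p_t$ leaves $K_\eta$. At a local step,
\begin{equation}\label{eq:local}
p_{t+1}-p_t=O(h),\qquad w_{t+1}=-g_{r_t}(H_t)u_t+O(\rho).
\end{equation}

\section{Motion Along the Manifold}

This section and the next do not use an eigengap.

\subsection{Phase I}

\begin{lemma}\label{lem:phase1}
For an admissible pair, Phase I of Theorem~\ref{thm:main} holds. Moreover, every step in $[t_1/2,\,2/\eta\rho]$ is local and satisfies $p_t=p_\star+O(\rho)$.
\end{lemma}

\begin{proof}
Let $\zeta_t=x(t)-\bar x(t)$. Averaging the Hessian over a segment gives
\[
\zeta_{t+1}=\zeta_t-\eta\bar H_t\bigl(\zeta_t+\rho n(x(t))\bigr)+\sigma\xi_t,\qquad
\bar H_t=H(p_\star)+O(e^{-\eta t/A}+\norm{\zeta_t}+\rho).
\]
Consider $t\le\ln^2(1/\rho)/\eta$. We have $\norm{I-\eta H(p_\star)}\le1$. So while $\norm{\zeta_t}\le\sqrt\rho$, all products of consecutive factors $\norm{I-\eta\bar H_t}$ are bounded by a constant. By induction, $\norm{\zeta_t}\le C\eta\rho t$ on the whole range. Since $P_{p_\star}H(p_\star)=0$,
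\[
\norm{P_{p_\star}\zeta_t}\le C\sum_{j<t}\eta\bigl(e^{-\eta j/A}+\rho(1+\eta j)\bigr)\rho(1+\eta j)+t\sigma=O(\rho).
\]
Let $t_0=\lceil A\ln(1/\rho)/\eta\rceil$. For $t\ge t_0$ in this range, $\norm{x(t)-p_\star}=O(\rho\ln^2(1/\rho))$ and
\[
p_t-p_\star=P_{p_\star}(x(t)-p_\star)+O(\norm{x(t)-p_\star}^2)=O(\rho).
\]
Also $\norm{z_{t_0}}=O(\ln(1/\rho)/\eta)$. By Lemma~\ref{lem:step}, the steps are local after $O(\ln(1/\rho)/\eta)$ more steps. Choose the constant in $t_1$ so that this happens by step $t_1/2$. By \eqref{eq:local}, $p_t$ then moves only $O(\rho)$ up to step $2/\eta\rho$.
\end{proof}

\subsection{Tracking the Subgradient Flow}

We measure the distance from a top two-cycle by
\[
d_t=\eta|r_t-\beta_1|+(\lambda_1-u_t^\top H_tu_t)^{1/2}+\norm{u_t+u_{t+1}}.
\]

\begin{lemma}\label{lem:track}
Let $(\xinit,\eta)$ be admissible, let $t_2\ge t_1$, and let $d+ht_2$ be smaller than a suitable constant. Suppose $d_t\le d$ whenever $t\ge t_2$, $t+1\le T/h$, and the steps $t_1,\dots,t+1$ are local. Then every step in $[t_1,T/h]$ is local and satisfies
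\[
\norm{x(t)-X(ht)}\le C(\rho+d+ht_2).
\]
\end{lemma}

\begin{proof}
Consider consecutive local steps. By \eqref{eq:xstep}, $\norm{x(t+2)-x(t)}\le C\eta\rho(\norm{\psi_t+\psi_{t+1}}+\rho)$, and $\partial\pi=P_{p_t}+O(\eta\rho)$ on this segment. The two gradients are evaluated at $p_t+\rho\psi_j+O(\rho^2)$ for $j=t,t+1$. Their images under $P_{p_t}$ are $\frac{\rho^2}2P_{p_t}\nabla^3L(p_t)[\psi_j,\psi_j]+O(\rho^3)$. Since $\sigma\le h\rho$,
\begin{equation}\label{eq:drift}
p_{t+2}-p_t=-hP_{p_t}\nabla^3L(p_t)[\psi_t,\psi_t]+O\bigl(h(\rho+\norm{\psi_t+\psi_{t+1}})\bigr).
\end{equation}
Moreover,
\[
\psi_t=u_t+\eta r_tH_t^{-1}u_t=\Bigl(1+\frac{\eta\beta_1}{\lambda_1}\Bigr)u_t+O(d_t)=\frac{2u_t}{2-\eta\lambda_1}+O(d_t).
\]
Hence $p_{t+2}-p_t=-2h\bigl(G(p_t,u_t)+O(\rho+d)\bigr)$ whenever $d_t,d_{t+1}\le d$.

Let $Y$ interpolate $p_t$ linearly at the times $ht$, $t=t_2,t_2+2,\dots$. By \eqref{eq:mono}, almost everywhere,
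\[
\frac{d}{d\tau}\norm{Y-X}^2\le C\norm{Y-X}^2+C(\rho^2+d^2+h).
\]
Here $h=O(\rho^2)$. On $[t_1,t_2]$ we have $\norm{p_t-X(ht)}=O(\rho+ht_2)$, by Lemma~\ref{lem:phase1} and \eqref{eq:local}. Gr\"onwall's inequality now gives the claimed bound up to the first non-local step, since each of the last few steps moves $p_t$ by $O(h)$. That bound keeps $p_t$ in $K_\eta$, so there is no such step in $[t_1,T/h]$.
\end{proof}

\section{Motion Normal to the Manifold}

\subsection{The Energy}

At a local step, let $B_t=\beta(H_t)$ and
\[
E_t=r_t-\tfrac12z_t^\top(2I-\eta H_t)z_t=r_t-\tfrac12r_t^2\,u_t^\top B_t^{-1}u_t.
\]
This quantity is bounded. Define
\[
\Delta_t=\tfrac12\beta_1-E_t,\qquad e_t=\norm{(B_t-r_tI)u_t},\qquad
\kappa_t=r_{t+1}+\ip{w_{t+1}}{u_t}=\tfrac12r_{t+1}\norm{u_t+u_{t+1}}^2.
\]

\begin{lemma}\label{lem:energy}
At local steps:
\begin{itemize}
\item[(a)] $E_{t+1}-E_t\ge\kappa_t+c\eta e_t^2-C\rho$;
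\item[(b)] $\min_{j\le M}|E_t-\beta_j/2|\le Ce_t$;
\item[(c)] $\Delta_t\ge c(r_t-\beta_1)^2+cr_t^2(\lambda_1-u_t^\top H_tu_t)$.
\end{itemize}
\end{lemma}

\begin{proof}
Drop the index $t$. Put $Q=2I-\eta H$, $\tilde z=(I-\eta H)z-Hu$, and $a=z+\tilde z=Qz-Hu$. Then
\[
\tfrac12z^\top Qz-\tfrac12\tilde z^\top Q\tilde z=a^\top Qz-\tfrac12a^\top Qa=a^\top Hu+\tfrac\eta2a^\top Ha.
\]
Since $a^\top Hu=r+\ip{H\tilde z}u$, replacing $z$ by $\tilde z$ increases the energy by exactly
\[
\norm{H\tilde z}+\ip{H\tilde z}u+\tfrac\eta2a^\top Ha.
\]
Now $Ha=Q(rI-B)u$, so $a^\top Ha\ge ce^2$. Replacing $(\tilde z,H)$ by $(z_{t+1},H_{t+1})$ costs $O(\rho)$. This proves (a).

The number $r$ is within $e$ of some $\beta_j$, $j\le M$. Also $rB^{-1}u=u+O(e)$, so $E=r/2+O(e)$. This proves (b). Part (c) follows from \eqref{eq:g} and the identity
\[
\Delta=\frac{(r-\beta_1)^2}{2\beta_1}+\frac{r^2}2u^\top(B^{-1}-\beta_1^{-1}I)u.\qedhere
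\]
\end{proof}

\subsection{The Energy Rises Unless the Iterates Stall}

Fix $q\in K'$. Let $k$ be the multiplicity of $\lambda_1(q)$, let $V$ be the orthogonal projection onto its eigenspace, and let $V^\perp=I-V$. Given $\eps>0$ and a ball $N$ around $q$, a \emph{stall} is an interval of local steps on which
\[
p_t\in N,\qquad \norm{Vu_t}\le\eps,\qquad
\tfrac12\beta_M(q)\le r_t\le\tfrac12\bigl(\beta_1(q)+\beta_{k+1}(q)\bigr).
\]

\begin{lemma}\label{lem:stall}
For every $q\in K'$ and every small $\eps>0$, there are a ball $N$ around $q$ of radius at most $\eps$ and a constant $c'>0$, both independent of $\eta$, with the following property. Let $\rho\le c'\eta$, and let $\mathcal I$ be an interval of at least $1/(c'\eta)$ local steps with $p_t\in N$. Then either $\Delta_t\le\eps$ at the last step of $\mathcal I$, or $\mathcal I$ contains a stall of at least $|\mathcal I|/(2M)$ steps.
\end{lemma}

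\begin{proof}
In this proof $c$ and $O(\cdot)$ may depend on $q$, but not on the small number $\eps_1\ll\eps$. Choose $N$ so that $\norm{H(p)-H(q)}\le\eps_1$ and $|\beta_j(p)-\beta_j(q)|\le\eps_1/2$ for $p\in N\cap K_\eta$. Choose $c'$ last. The \emph{bands} are the closed intervals of radius $\eps_1$ centered at the distinct values $\beta_j(q)/2$, $j\le M$. They are disjoint by \eqref{eq:g}, and $E_t$ is never above the top band.

Suppose $E_t$ is at least $\eps_1/2$ from every center. Then $e_t\ge c\eps_1$ by Lemma~\ref{lem:energy}(b), so $E_{t+1}\ge E_t+c\eta\eps_1^2$. At any other step, $E$ decreases by at most $C\rho<\eps_1/2$. Hence $E$ increases outside the bands and never leaves a band downward. The steps in each band form an interval, and only $O(1/(\eta\eps_1^2))$ steps lie outside the bands.

If the top band is reached, then $\Delta_t\le2\eps_1$ at the last step. Otherwise there is an interval $\mathcal J$ of at least $|\mathcal I|/(2M)$ steps $t$ for which $E_t$ and $E_{t+1}$ lie in the band of one value $\beta_j(q)$, $j>k$. On $\mathcal J$ we have $\kappa_t\le3\eps_1$ and $r_{t+1}\ge E_{t+1}\ge c$. Therefore $u_{t+1}=-u_t+O(\sqrt{\eps_1})$, and \eqref{eq:local} gives
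\[
g_{r_t}(H(q))u_t=r_{t+1}u_t+O(\sqrt{\eps_1}).
\]
By \eqref{eq:g}, $u_t$ is within $O(\sqrt{\eps_1})$ of an eigenspace of $H(q)$. Its eigenvalue $\lambda_i(q)$ is nonzero, because $u_t$ is in the range of $H_t$. The eigenspace is the same throughout $\mathcal J$, because consecutive $u_t$ are nearly opposite. From the definitions of $E_t$ and $e_t$,
\[
(r_t-\beta_i(q))^2=\beta_i(q)\bigl(\beta_i(q)-\beta_j(q)\bigr)+O(\sqrt{\eps_1}),\qquad
e_t=|r_t-\beta_i(q)|+O(\sqrt{\eps_1}).
\]
If $\lambda_i(q)\ne\lambda_j(q)$, then $e_t\ge c$ on $\mathcal J$. Lemma~\ref{lem:energy}(a) then gives $|\mathcal J|=O(1/\eta)$, which is false for small $c'$. So $\lambda_i(q)=\lambda_j(q)$. Thus $\norm{Vu_t}=O(\sqrt{\eps_1})$ and $r_t=\beta_j(q)+O(\eps_1^{1/4})$, and $\mathcal J$ is a stall.
\end{proof}

\subsection{Stalls Start in Thin Sets}

Let $F(x)=x-\eta\nabla L(x+\rho n(x))$. The next lemma does not require $n(x)$ and $n(x')$ to be close.

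\begin{lemma}\label{lem:cone}
Fix $\gamma>0$, and let $\eps\ge\rho$ be small. Let $x,x'$ be local points whose projections are within $\eps$ of $q$, and whose coordinates satisfy $\norm{Vu},\norm{Vu'}\le\eps$. Put $\chi=x-x'$, $\chi^+=F(x)-F(x')$, and $\theta=\norm{V^\perp\chi}/\norm{V\chi}$, and define $\theta^+$ likewise. Suppose $V\chi\neq0$ and $\theta\le1$.
\begin{itemize}
\item[(a)] If $r,r'\le\beta_1(q)-\gamma$, then $\norm{V\chi^+}\ge(1+c)\norm{V\chi}$ and $\theta^+\le(1-c)\theta+C\sqrt\eps$.
\item[(b)] If $g_r(\lambda_1(q)),\,g_{r'}(\lambda_1(q))\ge\gamma$, then $\norm{V\chi^+}\ge c\norm{V\chi}$ and $\theta^+\le C\theta+C\sqrt\eps$.
\end{itemize}
The constants, and the threshold for $\eps$, may also depend on $\gamma$ and on a lower bound for $\lambda_1(q)-\lambda_{k+1}(q)$.
\end{lemma}

\begin{proof}
Write $H=H(q)$, $f=\nabla L(x)$, $f'=\nabla L(x')$, $n=n(x)$, and $n'=n(x')$. Both gradients are nonzero, since $\norm{Vu}$ is close to $1$ at points of $\Gamma$ near $q$. Let $\bar n=(n+n')/2$ and $\bar r=(\norm f+\norm{f'})/(2\eta\rho)=(r+r')/2+O(\rho)$. Then
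\begin{equation}\label{eq:secant}
\eta\rho\,\bar r\,(n-n')=(f-f')-(\norm f-\norm{f'})\bar n,\qquad f-f'=H\chi+O(\eps\norm\chi).
\end{equation}
We claim that $\eta\rho\bar r(n-n')=\Pi H\chi+O(\sqrt\eps\norm\chi)$ for an orthogonal projection $\Pi$ with $\Pi V=V$. If $\norm{\bar n}\le\sqrt\eps$, take $\Pi=I$. Otherwise, since $n-n'\perp\bar n$, the first expression in \eqref{eq:secant} is the projection of $f-f'$ onto $\bar n^\perp$. As $\norm{V\bar n}/\norm{\bar n}=O(\sqrt\eps)$, we may take $\Pi$ to be the projection onto $(V^\perp\bar n)^\perp$.

The Hessian is $H+O(\eps)$ between the two ascent points. Hence
\[
\bar r\chi^+=\bigl(\bar r(I-\eta H)-H\Pi H\bigr)\chi+O(\sqrt\eps\norm\chi).
\]
The matrix in parentheses is symmetric and commutes with $V$. It equals $-g_{\bar r}(\lambda_1(q))$ on the range of $V$, and it lies between $-g_{\bar r}(H)$ and $\bar rI$. Therefore
\begin{align*}
\bar r\norm{V\chi^+}&\ge g_{\bar r}(\lambda_1(q))\norm{V\chi}-C\sqrt\eps\norm\chi,\\
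\bar r\norm{V^\perp\chi^+}&\le\max\{\bar r,g_{\bar r}(\lambda_{k+1}(q))\}\norm{V^\perp\chi}+C\sqrt\eps\norm\chi.
\end{align*}
Here $\bar r$ is bounded and $\norm\chi\le2\norm{V\chi}$. In case (a), $g_{\bar r}(\lambda_1(q))$ exceeds the maximum by a constant, by \eqref{eq:g}. In case (b) it is at least $\gamma/2$, since $g_r$ is affine in $r$. Both claims follow.
\end{proof}

\begin{corollary}\label{cor:cover}
For every $\eps_0>0$ there are $\tau,c'\in(0,\eps_0)$ and finitely many triples $(q,\eps,N)$ with $\eps\le\eps_0$ such that the following hold for $\rho\le c'\eta$. Stalls refer to these triples.
\begin{itemize}
\item[(a)] Every interval $\mathcal I$ of local steps with $1/(c'\eta)\le|\mathcal I|\le\tau/h$ either ends with $\Delta_t\le\eps_0$ or contains a stall of at least $|\mathcal I|/(2M)$ steps.
\item[(b)] If $\sigma>0$, the probability that a stall of at least $m$ steps starts in $[1,T/h]$ is at most $e^{-c'm}/(c'h\sigma)$.
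\end{itemize}
\end{corollary}

\begin{proof}
For each $q\in K'$, choose $\eps\le\eps_0$ small enough for Lemma~\ref{lem:stall}, and so that Lemma~\ref{lem:cone}(a) preserves $\theta\le1$ during a stall. Take a finite subcover of $K'$ by the balls $N$. Since $p_t$ moves $O(h)$ per step, the Lebesgue number lemma gives (a).

For (b), fix a triple and a starting step $t\ge1$. Condition on all noise except $\xi_{t-1}$, so that $x(t)$ is uniform on a ball of radius $\sigma$. Suppose two values of $x(t)$ start stalls of $m$ steps and differ by a multiple $\chi$ of $v_1(q)$. The later noise cancels in their difference, so Lemma~\ref{lem:cone}(a) gives $(1+c)^{m-1}\norm\chi\le C$. By Fubini's theorem, the conditional probability of such a stall is at most $C(1+c)^{-m}/\sigma$. Sum over the triples and over $t$.
\end{proof}

\section{Analysis of Phase II (Proof of Theorem~\ref{thm:main})}\label{app:main}

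Assumption~\ref{ass:gap} is in force in this section and the next. Let $\alpha_t=\ip{u_t}{v_1(p_t)}$, with the sign of $v_1$ chosen continuously along the trajectory. Let $w_t^\perp$ be the part of $w_t$ orthogonal to $v_1(p_t)$. At local steps, the left side of \eqref{eq:seed} is $|\alpha_t|+O(\rho)$, and \eqref{eq:local} gives
\begin{equation}\label{eq:alpha}
r_{t+1}\alpha_{t+1}=-g_{r_t}(\lambda_1)\alpha_t+O(\rho).
\end{equation}

\subsection{A Seed Is Never Lost}

Let $\omega_t=\max\{1-\eta\lambda_1,0\}$, and fix any sufficiently small constant $c_1$. A local step is \emph{settled} if
\[
\omega_tr_t\le\lambda_1^2-c_1\eta\qquad\text{and}\qquad\omega_t\norm{w_t^\perp}\le\lambda_1^2-c_1.
\]
At a settled step, $g_{r_t}(\lambda_1)\ge c_1\eta$. There is also a constant $\alpha_*\in(0,1/2]$ such that $g_{r_t}(\lambda_1)\ge c_1/2$ at settled steps with $|\alpha_t|\le\alpha_*$.

\begin{lemma}\label{lem:persist}
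On any interval of local steps:
\begin{itemize}
\item[(a)] all steps after a settled step are settled, and so are all but the first $O(1)$ steps;
\item[(b)] if step $t'$ is settled and $|\alpha_{t'}|\ge C\rho$, then $|\alpha_t|\ge c\min\{|\alpha_{t'}|,\eta\}$ for all $t\ge t'$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $\eta\lambda_1\le1$, then $-(r-\mu^2)\le g_r(\lambda_j)\le\lambda_j^2$ for $j\le M$. Since $r_t$ is bounded, \eqref{eq:local} gives
\begin{equation}\label{eq:settle}
\begin{aligned}
\omega_{t+1}r_{t+1}&\le\max\{\omega_t\lambda_1^2,\,(1-c)\omega_tr_t\}+C\rho,\\
\omega_{t+1}\norm{w_{t+1}^\perp}&\le\max\{\omega_t\lambda_2^2,\,(1-c)\omega_t\norm{w_t^\perp}\}+C\rho.
\end{aligned}
\end{equation}
These also hold if $\eta\lambda_1>1$, because then $\omega_{t+1}=O(h)$. Now use $\omega_t\lambda_1^2\le\lambda_1^2-\eta\lambda_1^3/2$, the eigengap, and $\rho\ll\eta$.

(b) We may assume $M\ge2$, since otherwise $|\alpha_t|=1$. Write $g=g_{r_t}(\lambda_1)$, and let $\gamma$ be the smaller of $c_1/4$ and $\min_{K'}(\lambda_1^2-\lambda_2^2)/8$. Suppose $C_2\rho\le|\alpha_t|\le\alpha_*$, with $C_2$ a large constant. By \eqref{eq:alpha} and \eqref{eq:local},
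\[
r_{t+1}|\alpha_{t+1}|\ge(g-\gamma)|\alpha_t|,\qquad
r_{t+1}=\kappa_t+u_t^\top g_{r_t}(H_t)u_t+O(\rho)\le g-3\gamma+\kappa_t.
\]
So $|\alpha_{t+1}/\alpha_t|$ is always at least $c$, and is at least $1+c$ when $\kappa_t\le\gamma$. By Lemma~\ref{lem:energy}(a), at most $C(1+\rho m)$ of any $m$ consecutive steps have $\kappa_t>\gamma$. The product of these ratios over any run of steps with $C_2\rho\le|\alpha_t|\le\alpha_*$ is therefore at least a constant $c_2>0$.

If $|\alpha_t|>\alpha_*$, then \eqref{eq:alpha} and $g\ge c_1\eta$ give $|\alpha_{t+1}|\ge c\eta$. So each run starts from a value at least $\min\{|\alpha_{t'}|,c\eta\}$. This exceeds $C_2\rho/c_2$ when the constant in (b) is large and $\rho/\eta$ is small. By induction, $|\alpha_t|$ never falls below $C_2\rho$, and the bound follows.
\end{proof}

\subsection{Alignment and Tracking}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
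Phase I is Lemma~\ref{lem:phase1}. The estimates below hold as long as the steps remain local, which they do at least until $2/\eta\rho$. The steps from $t_1$ on are settled. Let \eqref{eq:seed} hold at step $t'$. By Lemma~\ref{lem:persist}, $|\alpha_t|\ge C_3\rho$ for $t\ge t'$. The constant $C_3$ is as large as we like if $C_0$ is large and $\rho/\eta$ is small.

Fix a small constant $\eps_0$ and apply Corollary~\ref{cor:cover}(a) to $[t',t'+1/(2\eta\rho)]$. During a stall, $r_t\ge c$ and $g_{r_t}(\lambda_1)\ge r_t+c$. By \eqref{eq:alpha}, $r_t|\alpha_t|$ then grows by a factor $1+c$ per step, starting from at least $c\rho$. So stalls last $O(\ln(1/\rho))$ steps, and the interval must end with $\Delta_t\le\eps_0$.

From then on $\Delta_t\le2\eps_0$. Indeed, $\Delta_{t+1}\le\Delta_t-c\eta e_t^2+C\rho$, and Lemma~\ref{lem:energy}(b) gives $e_t\ge c\eps_0$ whenever $\eps_0\le\Delta_t\le2\eps_0$. By Lemma~\ref{lem:energy}(c), $r_t=\beta_1+O(\sqrt{\eps_0})$.

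For $2\le j\le M$, \eqref{eq:g} now gives $-r_t+\mu^2\le g_{r_t}(\lambda_j)\le r_t-c$. Hence
\[
\norm{w_{t+1}^\perp}\le(1-c)\norm{w_t^\perp}+C\rho.
\]
After $O(\ln(1/\rho))$ more steps, $u_t=\pm v_1(p_t)+O(\rho)$. By \eqref{eq:alpha}, the signs alternate and
\begin{equation}\label{eq:radius}
r_{t+1}-\beta_1(p_{t+1})=-(1-\eta\lambda_1)\bigl(r_t-\beta_1(p_t)\bigr)+O(\rho).
\end{equation}
Since $|1-\eta\lambda_1|\le1-c\eta$, we have $r_t=\beta_1+O(\rho/\eta)$ after a further $O(\ln(1/\rho)/\eta)$ steps.

Thus $d_t=O(\rho)$ for $t\ge t_2=\lfloor2/\eta\rho\rfloor$. As $ht_2\le2\rho$, Lemma~\ref{lem:track} gives locality up to $T/h$ and the $O(\rho)$ tracking bound. The last two claims follow from $u_t=\pm v_1+O(\rho)$ and $\norm{z_t}=\beta_1/\lambda_1+O(\rho/\eta)=S_\eta(p_t)+O(\rho/\eta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wen}]
The pair is admissible by Lemma~\ref{lem:adm}(ii), and we may choose $K$ to satisfy Assumption~\ref{ass:gap}. Note that $\Phi_0(x)-\pi(x)=O(\dist(x,\Gamma)^2)$. Consider the step named in the non-degeneracy assumption of \citet{wen}. In our coordinates, their Phase I theorem states that $p_t$ is close to $\Phi_0(\xinit)$, that $r_t\le\lambda_1^2+O(\rho)$, and that $\norm{w_t^\perp}\le\lambda_2^2+O(\rho)$. So the step is settled, provided $R$ is large. Their assumption gives $|\alpha_t|\ge c\rho/\eta$. By Lemma~\ref{lem:persist}(b), $|\alpha|\ge c\min\{\rho/\eta,\eta\}$ at step $\lfloor1/\eta\rho\rfloor$. This implies \eqref{eq:seed}, since $\eta$ and $\rho/\eta$ are small. Theorem~\ref{thm:main} and Lemma~\ref{lem:adm}(ii) give the error $O(\rho+\eta)=O(\eta)$.
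\end{proof}

\section{Analysis of the Seed Condition (Proof of Theorem~\ref{thm:seed})}\label{app:seed}

For (ii), apply Corollary~\ref{cor:cover} with a small constant $\eps_0$ to the interval $[t_1,1/\eta\rho]$. If $c$ is small enough, then with probability at least $1-e^{-c/\eta\rho}$ it contains no stall of $1/(4M\eta\rho)$ steps. It then ends with $\Delta_t\le\eps_0$, so $|\alpha_t|\ge1/2$ by Lemma~\ref{lem:energy}(c).

For (i), fix the noise and assume $M\ge2$, since \eqref{eq:seed} is automatic for $M=1$. Call $\xinit\in\Omega$ \emph{exceptional} if \eqref{eq:seed} fails. We show that exceptional trajectories enter a thin set, and that $F$ cannot compress much volume before they do.

\subsection{The Entry Step}

Put $\hat r(x)=\norm{\nabla L(x)}/(\eta\rho)$. Fix a large constant $R'$ and then a small constant $c_0$.

After enlarging $R$, every step $t\le t_1$ with $\hat r(x(t))\le R'$ is local. To see this, note that $\norm{\nabla L(\bar x(t))}=O(\rho\ln(1/\rho))$ at such a step, by Lemma~\ref{lem:phase1}. Along $\bar x$, the gradient norm grows by a factor at most $1+C\eta$ per step. So for any fixed $C_1$, gradient descent moves $O(\rho\ln(1/\rho))$ in the next $\lceil C_1/\eta\rceil$ steps, and it ends within $Ae^{-C_1/A}$ of $p_\star$. Thus $x(t)$ lies in a small neighborhood of $p_\star$, where $\hat r$ and $\norm z$ are comparable. By \eqref{eq:local} and Lemma~\ref{lem:phase1}, all steps from this one to $1/\eta\rho$ are local, with projection $p_\star+O(\rho)$.

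Let $t_*$ be the first step with $\hat r(x(t))\le R'$ and $g_{r_t}(\lambda_1)\ge c_0$. On an exceptional trajectory, step $t_1$ is settled for the original $R$ and has $\alpha_{t_1}=O(\rho)$. So $t_*\le t_1$, provided $R'$ is large and $c_0\le c_1/2$. Now decrease $c_1$ so that step $t_*$ is settled, keeping $C_0$ and $t_1$ fixed. Lemma~\ref{lem:persist} then shows that
\begin{equation}\label{eq:noseed}
\text{every step in }[t_*,1/\eta\rho]\text{ is settled and has }|\alpha_t|\le C_4\rho
\end{equation}
for some constant $C_4$. A larger value of $|\alpha_t|$ would produce a seed at step $\lfloor1/\eta\rho\rfloor$.

\subsection{A Thin Set}

Let $m=\lfloor1/(2\eta\rho)\rfloor$. For $j\le t_1$, let $Z_j$ be the set of points whose trajectory, started at step $j$, is settled with $|\alpha_t|\le C_4\rho$ on $[j,j+m]$. If (a) fails, so that (b) holds, we also require $\lambda_1^2-2\lambda_2^2\ge1/(2A)$ at these steps. By \eqref{eq:noseed}, an exceptional trajectory has $x(t_*)\in Z_{t_*}$. We claim that
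\begin{equation}\label{eq:thin}
\Leb(Z_j)\le e^{-c/\eta\rho}.
\end{equation}

Fix a small constant $\gamma$, and call a step of such a trajectory \emph{bad} if $r_t>\beta_1-2\gamma$. At a bad step $e_t\ge c$, because $\alpha_t=O(\rho)$ and $r_t\ge\beta_2+c$. By Lemma~\ref{lem:energy}(a), any $\ell$ consecutive steps contain at most
\[
m_0+C\ell\rho/\eta
\]
bad steps, with $m_0=C/\eta$. Under (a), $m_0\le(C/C_*)\ln(1/\rho)$. If (a) fails, then $\eta$ is small, and \eqref{eq:settle} gives $r_t\le\lambda_2^2+O(\rho)$ after $O(1)$ steps. Since $\beta_1\ge\lambda_1^2/2\ge\lambda_2^2+1/(4A)$, we may then take $m_0=O(1)$.

Cover $K'$ by $O(\rho^{-D})$ balls of radius $\rho$ with centers $q\in K'$. Take two points of $Z_j$ that project into the same ball and differ by a multiple $\chi$ of $v_1(q)$. Their projections remain within $O(\rho)$ of $q$ for $m$ steps. While $\theta\le1$, Lemma~\ref{lem:cone} applies with $\eps=C\rho$. Part (b) of that lemma applies at every step, and part (a) applies unless the step is bad for one of the two trajectories. Initially $\theta=0$. Iterating the bounds on $\theta$ gives
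\[
\theta\le C\sqrt\rho\sum_{\ell\ge0}C^{\,m_0+C\ell\rho/\eta}(1-c)^\ell\le C^{\,m_0+1}\sqrt\rho.
\]
This is less than $1$ if $C_*$ is large and $\rho$ is small, so the lemma applies for all $m$ steps. Iterating the bounds on $\norm{V\chi}$ in the same way gives $C^{-m_0}(1+c/2)^m\norm\chi\le C$. Hence $\norm\chi\le e^{-cm}$. Fubini's theorem and a sum over the balls prove \eqref{eq:thin}.

\subsection{Pulling Back Through Phase I}

With $y=x+\rho n$ and $n=n(x)$, the Jacobian of $F$ is
\begin{equation}\label{eq:jac}
\partial F(x)=I-\eta\nabla^2L(y)-\frac{\nabla^2L(y)(I-nn^\top)\nabla^2L(x)}{\hat r(x)}.
\end{equation}
At a local point with $r\ge c$ it equals $J+O(\rho)$, where
\[
J=I-\eta H-H(I-uu^\top)H/r\ \succeq\ -g_r(H)/r.
\]
Each step $t<t_*$ is of one of three kinds, and $\hat r\ge c$ in all three.
\begin{enumerate}
\item $\hat r>R'$. Then $|\det\partial F|\ge c$, by \eqref{eq:inv}, Lemma~\ref{lem:phase1} and the choice of a large $R'$.
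\item $\hat r\le R'$ and $g_r(\lambda_1)\le-c_0$. Then $J\succeq cI$, so again $|\det\partial F|\ge c$.
\item $\hat r\le R'$ and $|g_r(\lambda_1)|<c_0$. This forces $\eta\lambda_1<1$. Letting $t\to\infty$ in \eqref{eq:inv} gives $|1-\eta\lambda_1(p_\star)|\ge1/A$, so in fact $1-\eta\lambda_1\ge1/(2A)$.
\end{enumerate}
Only step $t_*-1$ can be of the third kind. Indeed, at such a step \eqref{eq:local} gives $r_{t+1}\le\max\{c_0,r_t-\mu^2\}+O(\rho)$. So $\hat r(x(t+1))\le R'$ and
\[
g_{r_{t+1}}(\lambda_1(p_{t+1}))\ge\min\{\mu^2-c_0,\ \mu^2/(2A)-c_0\}-O(\rho)\ge c_0.
\]

Let $\Sigma$ be the set of local points with $|g_r(\lambda_1)|<c_0$ and $1-\eta\lambda_1\ge1/(2A)$. We show that on $\Sigma$ the determinant and its gradient cannot both be small. By \eqref{eq:g} and the eigengap, all eigenvalues of $J$ except the smallest one, $\nu$, are at least $c$. So if $\det\partial F$ is small, then $\nu$ is small and simple.

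Move the point along $p+e^s(x-p)$ and differentiate at $s=0$. The derivative of $\hat r$ is $\hat r+O(\rho)$, and the derivatives of $x,n,y$ are $O(\rho)$. By \eqref{eq:jac}, the derivative of $\partial F$ is $J'+O(\rho)$, where $J'=I-\eta H-J$ is the derivative of $J$. For a unit eigenvector $\varphi$ of $\nu$,
\[
\nu'=\varphi^\top J'\varphi\ge1/(2A)-|\nu|.
\]
Hence $(\det\partial F)'\ge c$. Thus $\norm{\nabla\det\partial F}\ge c$ at all points of $\Sigma$ where $|\det\partial F|$ is below a small constant.

We now estimate volumes within a fixed bounded set containing all these iterates. Since $\eta\ge\rho$, the first three derivatives of $F$ are at most $\rho^{-C}$ in a $\rho^C$-neighborhood of $\{\hat r\ge c\}$. For $0<\iota<1$, the set $\{\hat r\ge c,\ |\det\partial F|\ge\iota\}$ is therefore covered by $(\rho\iota)^{-C}$ balls on each of which $F$ is injective and $|\det\partial F|\ge\iota/2$. By change of variables, for any Borel set $Z$,
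\begin{equation}\label{eq:pull}
\Leb\{x:\hat r\ge c,\ |\det\partial F|\ge\iota,\ F(x)+\sigma\xi_t\in Z\}\le(\rho\iota)^{-C}\Leb(Z).
\end{equation}
Similarly, for small $\iota$, the set $\{x\in\Sigma:|\det\partial F|<\iota\}$ is covered by $\rho^{-C}$ balls on each of which one directional derivative of $\det\partial F$ is at least $c/2$. Its measure is thus at most $\rho^{-C}\iota$.

Take $\iota=e^{-c''/\eta\rho}$ with $c''$ small. By \eqref{eq:thin} and the last two bounds, the points $x(j-1)$ of exceptional trajectories with $t_*=j\ge1$ lie in a set of measure at most $e^{-c/\eta\rho}$. At all earlier steps, use \eqref{eq:pull} with $\iota$ constant. Summing over $0\le j\le t_1$, the exceptional initializations lie in a set of measure at most
\[
(t_1+1)\rho^{-Ct_1}e^{-c/\eta\rho}\le\exp\Bigl(\frac{C\ln^2(1/\rho)}\eta-\frac c{\eta\rho}\Bigr)\le e^{-c/(2\eta\rho)}.
\]
This proves Theorem~\ref{thm:seed}.\qed

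\section{Analysis of Collisions (Proofs of Theorems~\ref{thm:nogap} and~\ref{thm:counter})}\label{app:nogap}

\begin{proof}[Proof of Theorem~\ref{thm:nogap}]
Apply Corollary~\ref{cor:cover} with a small $\eps_0$, and put $m=\lfloor\tau/h\rfloor$. The probability that a stall of at least $m/(2M)$ steps starts in $[1,T/h]$ is at most
\[
(c'h)^{-1}\exp\Bigl(\frac{c_\delta}h-\frac{c'm}{2M}\Bigr)\le e^{-c_\delta/h},
\]
provided $c_\delta$ is small enough in terms of $\eps_0$. Suppose there is no such stall. Let $t_1+m\le t\le T/h$, with all steps from $t_1$ to $t$ local. Corollary~\ref{cor:cover}(a), applied to the last $m$ of these steps, gives $\Delta_t\le\eps_0$.

By Lemma~\ref{lem:energy}(c), $|r_t-\beta_1|\le C\sqrt{\eps_0}$ and $\lambda_1-u_t^\top H_tu_t\le C\eps_0$ at these steps. By Lemma~\ref{lem:energy}(a) and $\Delta_{t+1}\ge0$, we also have $\kappa_t\le\eps_0+C\rho$. Hence $d_t\le C\sqrt{\eps_0}$ once $\rho\le\eps_0$. Lemma~\ref{lem:track} with $t_2=t_1+m$ gives
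\[
\norm{x(t)-X(ht)}\le C\sqrt{\eps_0}\quad\text{for }t\in[t_1,T/h].
\]
The constants in Lemmas~\ref{lem:track} and~\ref{lem:energy} do not depend on $\eps_0$. Choose $\eps_0$ so that the right side is at most $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Write $x(t)=(s_t,a_t,b_t)$, so that $p_t=(s_t,0,0)$. Take $K=[-1.1,-0.5]\times\{(0,0)\}$ and $T=1/5$. On $K$ the flow has speed between $1/2$ and $3/2$. By the contraction estimate in the proof of Lemma~\ref{lem:adm}, all points of a small ball $\Omega$ are admissible for all $\eta\le1/4$. They also satisfy \eqref{eq:inv} and condition (b), since the eigenvalues at $s=-1$ are $3$ and $1$.

By Theorem~\ref{thm:seed}(i) and the proof of Theorem~\ref{thm:main}, outside the exceptional set we have
\begin{equation}\label{eq:cycle}
u_t=\pm(0,1,0)+O(\rho)\ \text{ with alternating signs},\qquad r_t=\beta(2-s_t)+O(\rho/\eta)
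\end{equation}
for $t\in[2/\eta\rho,T/h]$. Let $\tilde s_t=s_t+O(\rho)$ be the first coordinate of the ascent point. The last coordinate of \eqref{eq:sam} reads
\[
b_{t+1}=\Bigl(1-\eta(2+\tilde s_t)-\frac{(2+\tilde s_t)(2+s_t)}{\hat r(x(t))}\Bigr)b_t+O(\sigma).
\]
While \eqref{eq:cycle} holds, the factor in parentheses is $-\Lambda(s_t)+O(\rho/\eta)$, where
\[
\Lambda(s)=\frac{(2+s)^2}{\beta(2-s)}+\eta(2+s)-1.
\]
On $[-1.1,0.2]$ we have $\Lambda\ge-1+c$ and $c\le\Lambda'\le C$, and $\Lambda(0)=1$. So $|\Lambda|\le1-c$ on $K$, and $|\Lambda(s)|\le1+C\max\{s,0\}$ on the whole interval. At step $t_3=\lfloor T/h\rfloor$, therefore,
\[
|b_{t_3}|\le e^{-c/h}+C\sigma\le e^{-\gamma'/h}
\]
for some $\gamma'\in(0,\gamma)$ depending only on $\gamma$.

Let $\delta\le0.1$. We continue by induction for as long as $s_t<\delta$ and $t\le3/h$, with the hypothesis $|b_t|\le h$. Under this hypothesis the last coordinate of $w_t$ is $O(\rho)$. Then \eqref{eq:local} gives \eqref{eq:alpha} and \eqref{eq:radius} with the eigenvector $(0,1,0)$ and the eigenvalue $2-s_t$, whether or not this eigenvalue is the largest. So \eqref{eq:cycle} persists, and \eqref{eq:drift} gives
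\[
s_{t+2}-s_t=h\Bigl(\frac4{(2-\eta(2-s_t))^2}+O(\rho)\Bigr)\ge0.9h.
\]
At most $C\delta/h$ steps have $0<s_t<\delta$. Consequently
\[
|b_{t+1}|\le\exp\Bigl(\frac{C\rho/\eta+C\delta^2}h\Bigr)\Bigl(e^{-\gamma'/h}+\frac{C\sigma}h\Bigr)\le h,
\]
once $\delta$ and $\rho/\eta$ are small in terms of $\gamma'$. This closes the induction. Since $s_t$ gains at least $0.9h$ every two steps, it reaches $\delta$ before step $3/h$.
\end{proof}

\end{document}
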